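\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Exact and Stable Nuclear Norm Decomposition of Random Tensors\\ up to the Optimal Order of Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning methods read latent components off a low-rank tensor, so it is important to know how many components a tensor of given size can reveal. In order $k$ and dimension $d$, algebraic arguments give uniqueness up to rank $m\propto d^{k-1}$, but no quantitative stability. The natural convex relaxation, the nuclear norm, was known to find random components only up to rank about $d^{k/2}$. We close this gap. For every $k\ge3$, we prove that a sum of $m\le c_kd^{k-1}$ random rank-one tensors, symmetric or not, is with high probability its own unique nuclear norm decomposition, and that the decomposition is stable under noise. The order $d^{k-1}$ is optimal, with no logarithmic loss. We also show that nuclear norm minimization exactly completes random overcomplete tensors of order three from $md\,\mathrm{polylog}(d)$ entries. The proof treats the dual certificate as a kernel interpolant in the critical scaling regime $md\propto d^k$, where degree-$k$ features act like a Gaussian design.
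\end{abstract}

\section{Introduction}
Tensor decomposition is a basic tool for learning mixtures and other latent variable models \cite{AGHKT}. One observes $T=\sum_{i\le m}\lambda_i\,u_i^1\otimes\cdots\otimes u_i^k$, with unit vectors $u_i^l\in\R^d$, and seeks the summands. When $k\ge3$ this can succeed even for $m\gg d$: generic tensors have a unique shortest decomposition up to rank of order $d^{k-1}$ \cite{CO,COV}, where the number of parameters becomes comparable to the number of entries. These results concern exact data. Bhaskara, Charikar and Vijayaraghavan \cite{BCV} proved a robust uniqueness theorem for rank $O(d)$ and raised the question of robustness in the generic range. For random tensors of order three, sum-of-squares algorithms reach rank $d^{3/2}/\mathrm{polylog}(d)$ \cite{GM,MSS}, and there is evidence that efficient algorithms stop near $d^{k/2}$ \cite{Wein}.

The convex approach looks for the decomposition with the least total weight $\sum_i|\lambda_i|$. This minimum is the nuclear norm \cite{Derksen,FL}, and the question is up to what rank the minimizer is the planted decomposition. Tang and Shah \cite{TS} studied it for incoherent symmetric tensors. For random tensors of order three, Li, Prater, Shen and Tang \cite{LPST} reached rank about $d^{17/16}$. Kivva and Potechin \cite{KP} reached $d^{3/2}/\mathrm{polylog}(d)$, the best bound known to us. This leaves open whether the nuclear norm fails near $d^{k/2}$, along with the known algorithms, or stays exact up to the order of the parameter count.

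In this work, we show that it stays exact. The idea comes from the analysis of kernel regression by Xiao, Hu, Misiakiewicz, Lu and Pennington \cite{XHMLP}. They separate a dot-product kernel into frequencies, and use hypercontractivity and concentration of quadratic forms to show that the degree-$k$ harmonics behave like Gaussian features when the number of observations is proportional to $d^k$. Optimality for the nuclear norm is certified by a degree-$k$ polynomial with prescribed values and gradients at the $m$ components. Finding it is an interpolation problem with about $md$ observations, so $m\propto d^{k-1}$ is exactly their critical regime. The new difficulty is that the interpolant must be controlled at \emph{every} point, whereas a test error is an average.

\subsection{Contributions}
For every fixed $k\ge3$ and independent uniformly random components, we prove:
\begin{enumerate}
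\item An operator norm estimate for the angles between the tangent spaces at the components, in the regime $m\propto d^{k-1}$ (Theorem~\ref{thm:angles});
\item Existence of a dual certificate for $m\le c_kd^{k-1}$ (Theorem~\ref{thm:cert}), and hence exact and stable recovery in this range, whose order is optimal (Theorem~\ref{thm:rec});
\item Stable identifiability of mixtures of $c_kd^{k-1}$ random points from their $k$-th moments (Corollary~\ref{cor:mom});
\item Exact completion of nonsymmetric tensors from $(md+\sqrt m\,d^{k/2})\,\mathrm{polylog}(d)$ random entries (Theorem~\ref{thm:comp}).
\end{enumerate}
The nuclear norm is NP-hard to compute in general \cite{FL}, and we claim no efficient algorithm. We also do not determine the best constant $c_k$.

\section{Notation and Setup}
Fix $k\ge3$. The constants $C,c>0$ depend only on $k$ and may change between lines, $a\asymp b$ means $cb\le a\le Cb$, and $d$ is sufficiently large. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-d^c}$. We freely intersect polynomially many such events.

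Tensors in $(\R^d)^{\otimes k}$ carry the Frobenius norm $\|\cdot\|$. For a tuple of unit vectors $x=(x^1,\dots,x^k)$, put $x^\otimes=x^1\otimes\cdots\otimes x^k$ and $A(x)=\langle A,x^\otimes\rangle$. Let $\|A\|_\infty=\max_x|A(x)|$. We treat two models together.
\begin{itemize}
\item \emph{Product model.} Here $\X=(\mathbb S^{d-1})^k$ and $\HH=(\R^d)^{\otimes k}$.
\item \emph{Symmetric model.} Here $\X=\{(x,\dots,x)\}\cong\mathbb S^{d-1}$, and $\HH$ is the space of traceless symmetric tensors, that is, of spherical harmonics of degree $k$.
\end{itemize}
In both models $N=\dim\HH\asymp d^k$, and $\|A\|_\infty=\max_{\X}|A|$ for $A\in\HH$. In the symmetric model the latter is Banach's theorem \cite{Banach}.

The components $u_1,\dots,u_m$ are independent and uniform on $\X$, and the signs $s_1,\dots,s_m\in\{\pm1\}$ are deterministic. Define
\[
\kappa_i(x)=\langle u_i^\otimes,x^\otimes\rangle,\qquad \kappa(x)=\max_i|\kappa_i(x)|.
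\]
Thus $2(1-\kappa(x))$ is the squared distance from $x^\otimes$ to the nearest $\pm u_i^\otimes$. Partition $\X$ into Borel cells $\X_i$ on which $\kappa=|\kappa_i|$. The nuclear norm is
\begin{equation}\label{eq:nuc}
\|T\|_*=\min\Big\{|\mu|(\X):\ \mu\text{ a signed measure with }\int x^\otimes\,d\mu=T\Big\}.
\end{equation}
We do not distinguish decompositions that differ by splitting a summand or by redistributing signs among its factors.

Let $\Pi$ be the orthogonal projection onto $\HH$, and let $K_u=\Pi u^\otimes/\|\Pi u^\otimes\|^2$. Then $K_u(x)=K_x(u)\in[-1,1]$. In the product model $K_{u_i}=\kappa_i$. In the symmetric model $K_u(x)$ is the $k$-th Legendre polynomial in dimension $d$ evaluated at $\langle u,x\rangle$, so $K_{u_i}-\kappa_i\to0$ uniformly as $d\to\infty$.

\section{Structure of the Tangent Features}
Let $\T_u$ be the span of $u^\otimes$ and its first derivatives along $\X$. Its dimension is $n=k(d-1)+1$ in the product model and $n=d$ in the symmetric model. Let $P_u$ be the orthogonal projection of $\HH$ onto $\Pi\T_u$, and write $P_j=P_{u_j}$ and $K_j=K_{u_j}$. For $F\in\HH$, the equation
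\begin{equation}\label{eq:jet}
P_jF=s_jK_j
\end{equation}
says that $F(u_j)=s_j$ and that $u_j$ is a critical point of $F$ on $\X$.

Let $Q_j$ be the orthogonal projection of $\HH$ onto $\bigcap_{i\le j}\ker P_i$, with $Q_0=I$. Its range is the part of $\HH$ that the first $j$ observations leave undetermined. For $jn$ independent Gaussian features, this part would carry a fraction
\[
\theta_j=1-jn/N
\]
of the squared norm of any fresh feature. This number is the mass of the Marchenko--Pastur law at zero. The tangent features come in dependent blocks of size $n$, yet the prediction holds uniformly over a whole block.

\begin{theorem}\label{thm:angles}
There is $\alpha_1\in(0,1/2]$, depending only on $k$, such that if $mn\le\alpha_1N$, then w.o.p.
\[
\|P_j(Q_{j-1}-\theta_{j-1}I)P_j\|_\op\le d^{-1/2}\qquad\text{for all }j\le m.
\]
\end{theorem}

\begin{proof}[Sketch of Proof]
If the estimate holds up to time $j$, then $Q_j/\theta_j-I$ is a martingale plus a small error. We test the martingale on a net of the next tangent space. Small increments are handled by Freedman's inequality. Large increments are few, and they come from nearly orthogonal operators, so they cannot accumulate. The full proof is in Sec.~\ref{sec:angles}.
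\end{proof}

\section{Exact and Stable Recovery}
As in super-resolution \cite{CFG,LPST}, recovery follows from a bounded polynomial that peaks exactly at the components. Constructing it is our main result.

\begin{theorem}\label{thm:cert}
There is $c_k>0$ such that, in either model, if $m\le c_kd^{k-1}$, then w.o.p.\ some $F\in\HH$ satisfies $\|F\|\le C\sqrt m$ and
\begin{equation}\label{eq:cert}
F(u_i)=s_i\quad(i\le m),\qquad |F(x)|\le1-c\,(1-\kappa(x))\quad(x\in\X).
\end{equation}
\end{theorem}

Let $D=d^k$ in the product model and $D=\binom{d+k-1}{k}$ in the symmetric model.

\begin{theorem}\label{thm:rec}
Let $T=\sum_{i\le m}\lambda_iu_i^\otimes$ with $s_i\lambda_i>0$.
\begin{enumerate}
\item[(a)] If $m\le c_kd^{k-1}$, the following holds w.o.p., simultaneously for all such weights and all finite signed measures $\mu$ on $\X$. Put
\[
\mathrm{Err}=\sqrt m\,\Big\|\int x^\otimes d\mu-T\Big\|+\Big(|\mu|(\X)-\sum_i|\lambda_i|\Big)_+ .
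\]
Then
\begin{equation}\label{eq:stable}
\int(1-\kappa)\,d|\mu|\le C\,\mathrm{Err},\qquad
\max_i\Big\|\int_{\X_i}x^\otimes d\mu-\lambda_iu_i^\otimes\Big\|\le C\,\mathrm{Err}.
\end{equation}
In particular, $\|T\|_*=\sum_i|\lambda_i|$, and the planted decomposition is the unique minimizer in \eqref{eq:nuc}.
\item[(b)] If $m>(D+1)/n\asymp d^{k-1}$, then for almost all weights and components, the planted decomposition is not the unique minimizer.
\end{enumerate}
\end{theorem}

\subsection{Interpretations}
\paragraph{Noise.} Suppose we observe $\tilde T$ with $\|\tilde T-T\|\le\delta$, and minimize $|\mu|(\X)$ subject to $\|\int x^\otimes d\mu-\tilde T\|\le\delta$. Then $\mathrm{Err}\le2\sqrt m\,\delta$, so every summand is recovered to within $C\sqrt m\,\delta$. If all $|\lambda_i|=1$ and $\delta=\eta\sqrt m$, then $m^{-1}\int(1-\kappa)\,d|\mu|\le C\eta$, with no dependence on the dimension.

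\paragraph{Mixtures.} When the weights form a probability distribution, the second term of $\mathrm{Err}$ vanishes for every competing distribution. This gives robust identifiability at the generic order of rank.

\begin{corollary}\label{cor:mom}
Let $u_1,\dots,u_m$ be independent and uniform on $\mathbb S^{d-1}$, with $m\le c_kd^{k-1}$. W.o.p., every mixture $\sum_i\lambda_i\delta_{u_i}$ with positive weights is determined among all probability measures on the sphere by its $k$-th moment tensor. Any probability measure whose moment tensor is within $\delta$ of it satisfies \eqref{eq:stable} with $\mathrm{Err}=\sqrt m\,\delta$. For even $k$, antipodal points are identified.
\end{corollary}

\paragraph{Nonnegative polynomials.} Take $k$ even and all $s_i=1$ in the symmetric model. Then $|x|^k-F(x)$ is a nonnegative form whose zeros on the sphere are exactly the $\pm u_i$. In contrast, a nonzero sum of squares of degree $k$ cannot vanish at $\binom{d+k/2-1}{k/2}\asymp d^{k/2}$ generic points, since each squared form would have to vanish there. So nonnegative forms accommodate order $d^{k-1}$ random zeros, and sums of squares only order $d^{k/2}$.

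\subsection{Proof Sketch}
The complete proof of Theorem~\ref{thm:cert} is in Sec.~\ref{sec:cert}.

\paragraph{Low frequencies.} For even $k$, the obvious candidate $\sum_i\langle u_i,x\rangle^k$ has mean of order $m/d^{k/2}$, which is too large. We discard the low frequencies and keep only the critical one, $\sum_is_iK_i$. Its variance at a fixed point is $m/N$. A Gaussian polynomial with this variance has supremum of order $\sqrt{md/N}$. This suggests that the sum consists of $m$ peaks over a small background.

\paragraph{Interpolation.} The background displaces the peaks, so we must enforce \eqref{eq:jet}. The usual choice is the minimum-norm interpolant \cite{DP,LPST,KP}. We build a variant of it one observation at a time. The $j$-th increment lies in the range of $Q_{j-1}$, so it preserves the earlier constraints. Theorem~\ref{thm:angles} and concentration of quadratic forms show that its variance in any fixed direction is $O(1/N)$, as it would be for Gaussian features.

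\paragraph{Drift.} Our bounds on the conditional means of the increments are too weak to sum. However, each mean also lies in the range of $Q_{j-1}$, so we can subtract its projection by $Q_j$ without disturbing any constraint. The remainders are mutually orthogonal, and their sum is small. What is left is a martingale, with tails strong enough for a union bound over a net of $\X$.

\section{Tensor Completion}
The certificate also gives exact completion. Work in the product model, and let $\Omega\subset[d]^k$ contain each position independently with probability $\pi$.

\begin{theorem}\label{thm:comp}
There is $C_k$ such that the following holds with probability $1-o(1)$ whenever
\[
\pi d^k\ge(\log d)^{C_k}\big(md+\sqrt m\,d^{k/2}\big).
\]
For all $\lambda_i>0$, the tensor $T=\sum_{i\le m}\lambda_iu_i^\otimes$ is the unique tensor of least nuclear norm among those that agree with it on $\Omega$.
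\end{theorem}

For $m\ge d^{k-2}$, the sample size is within a polylogarithmic factor of the number $mn$ of parameters. When $k=3$, this range starts at $m=d$. For comparison, Yuan and Zhang \cite{YZ} need about $m^2d+\sqrt m\,d^{3/2}$ entries for incoherent tensors of multilinear rank $m$. The polynomial-time method of \cite{KP} needs about $md^{3/2}$.

\section{Conclusion}
In this work, we show that the nuclear norm identifies the components of a random tensor, exactly and stably, up to a constant fraction of the parameter count. The argument carries the Gaussian behavior of critical-frequency features from a mean square estimate to a uniform one. Two limitations remain. The sharp constant in the threshold is unknown. Also, our stability bound charges a competing decomposition for its excess total weight, so it does not give robust uniqueness against short decompositions with large cancelling weights.

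\begin{thebibliography}{99}\small
\bibitem{ALPT} R.~Adamczak, A.~Litvak, A.~Pajor, N.~Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.}, 2010.
\bibitem{AGHKT} A.~Anandkumar, R.~Ge, D.~Hsu, S.~Kakade, M.~Telgarsky. Tensor decompositions for learning latent variable models. \emph{JMLR}, 2014.
\bibitem{Banach} S.~Banach. \"Uber homogene Polynome in $(L^2)$. \emph{Studia Math.}, 1938.
\bibitem{Beckner} W.~Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. \emph{PNAS}, 1992.
\bibitem{BCV} A.~Bhaskara, M.~Charikar, A.~Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. \emph{COLT}, 2014.
\bibitem{CFG} E.~Cand\`es, C.~Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.}, 2014.
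\bibitem{CO} L.~Chiantini, G.~Ottaviani. On generic identifiability of 3-tensors of small rank. \emph{SIAM J. Matrix Anal. Appl.}, 2012.
\bibitem{COV} L.~Chiantini, G.~Ottaviani, N.~Vannieuwenhoven. On generic identifiability of symmetric tensors of subgeneric rank. \emph{Trans. Amer. Math. Soc.}, 2017.
\bibitem{Derksen} H.~Derksen. On the nuclear norm and the singular value decomposition of tensors. \emph{Found. Comput. Math.}, 2016.
\bibitem{DP} V.~Duval, G.~Peyr\'e. Exact support recovery for sparse spikes deconvolution. \emph{Found. Comput. Math.}, 2015.
\bibitem{Freedman} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 1975.
\bibitem{FL} S.~Friedland, L.-H.~Lim. Nuclear norm of higher-order tensors. \emph{Math. Comp.}, 2018.
\bibitem{GM} R.~Ge, T.~Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. \emph{APPROX/RANDOM}, 2015.
\bibitem{Gross} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inform. Theory}, 2011.
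\bibitem{KP} B.~Kivva, A.~Potechin. Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS. arXiv preprint, 2020.
\bibitem{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{LPST} Q.~Li, A.~Prater, L.~Shen, G.~Tang. A super-resolution framework for tensor decomposition. \emph{Inf. Inference}, 2022.
\bibitem{MSS} T.~Ma, J.~Shi, D.~Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
\bibitem{NDT} N.~Nguyen, P.~Drineas, T.~Tran. Tensor sparsification via a bound on the spectral norm of random tensors. \emph{Inf. Inference}, 2015.
\bibitem{NP} I.~Nourdin, G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge, 2012.
\bibitem{Recht} B.~Recht. A simpler approach to matrix completion. \emph{JMLR}, 2011.
\bibitem{TS} G.~Tang, P.~Shah. Guaranteed tensor decomposition: a moment approach. \emph{ICML}, 2015.
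\bibitem{Tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{Wein} A.~Wein. Average-case complexity of tensor decomposition for low-degree polynomials. \emph{STOC}, 2023.
\bibitem{XHMLP} L.~Xiao, H.~Hu, T.~Misiakiewicz, Y.~M.~Lu, J.~Pennington. Precise learning curves and higher-order scaling limits for dot product kernel regression. arXiv:2205.14846, 2022.
\bibitem{YZ} M.~Yuan, C.-H.~Zhang. On tensor completion via nuclear norm minimization. \emph{Found. Comput. Math.}, 2016.
\end{thebibliography}

\appendix
\section{Appendix Guidelines}
Sec.~\ref{sec:basic} collects estimates for a single random component, together with two elementary lemmas. Theorems~\ref{thm:angles}--\ref{thm:comp} are then proved in order in Secs.~\ref{sec:angles}--\ref{sec:comp}. We write $\E_j$ and $\PP_j$ for conditioning on $u_1,\dots,u_j$.

\section{Basic Estimates}\label{sec:basic}
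We use two standard facts about the uniform measure on $\X$.
\begin{itemize}
\item \emph{Hypercontractivity} \cite{Beckner}. A polynomial $f$ of degree $q$ satisfies $\|f\|_{L^r}\le(r-1)^{q/2}\|f\|_{L^2}$ for $r\ge2$. The inequality passes to products of spheres by tensorization, and to Hilbert-valued polynomials by Minkowski's inequality.
\item \emph{Concentration} \cite{Ledoux}. A $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-cdt^2}$.
\end{itemize}

\begin{lemma}\label{lem:feat}
Let $u$ be uniform on $\X$, and let $A,B\in\HH$ be deterministic with $\|A\|\le1$.
\begin{enumerate}
\item[(a)] $\|\Pi W\|\ge c\|W\|$ for $W\in\T_u$. Also $\|K_u\|\le C$ and $\|P_uB\|\le C\|B\|_\infty$.
\item[(b)] $\E P_u=(n/N)I$ and $\E K_u=0$.
\item[(c)] For $r\ge2$, we have $\|A(u)\|_{L^r}\le C(r/d)^{k/2}$ and $(\E\|P_uA\|^r)^{1/r}\le C(r/d)^{(k-1)/2}$. Moreover,
\[
\E\exp(cd\,|A(u)|^{2/3})\le2,\qquad \E\exp(cd\,\|P_uA\|)\le2 .
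\]
The bounds on $\|P_uA\|$ also hold for $\|P_uL\|_\HS$, if $L$ is a deterministic operator on $\HH$ of Hilbert--Schmidt norm at most $1$.
\item[(d)] With probability at least $1-e^{-c\sqrt d}$, we have $\|P_uB\|\le Cd^{-(k-1)/2}\|B\|+d^{-1/4}\|B\|_\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nabla_lA(u)\in\R^d$ be the contraction of $A$ with all factors of $u$ except the $l$-th, and let $\nabla A=(\nabla_lA)_{l\le k}$. We claim that, for constants $|b_0|,|b_1|\le C$ independent of $u$,
\begin{equation}\label{eq:grad}
\langle A,P_uB\rangle=b_1\langle\nabla A(u),\nabla B(u)\rangle+b_0A(u)B(u),\qquad \|P_uB\|\asymp|\nabla B(u)|.
\end{equation}
In the product model this holds with $b_1=1$ and $b_0=1-k$, because $|\nabla_lB(u)|\ge|B(u)|$.

In the symmetric model, $\Pi\T_u$ is the range of the contraction $J:w\mapsto\Pi(w\otimes u^{\otimes(k-1)})$, whose adjoint is $B\mapsto\nabla_1B(u)$. Given $w$, choose a unit vector $v\perp u$ with $w\in\mathrm{span}(u,v)$. The complex tensor $(u+\mathrm iv)^{\otimes k}$ is traceless and has norm $2^{k/2}$, and its pairing with $Jw$ has modulus $|w|$. Hence $\|Jw\|\ge2^{-k/2}|w|$. The matrix $J^*J$ commutes with the stabilizer of $u$, so it is a linear combination of $I$ and $uu^\top$. Now $P_u=J(J^*J)^{-1}J^*$ gives \eqref{eq:grad}. Part (a) follows in both models.

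The group $O(d)^k$, respectively $O(d)$, acts irreducibly on $\HH$. So $\HH$ has no nonzero invariant vector, and invariant self-adjoint operators are scalar. This proves (b), and also $\E A(u)^2\le1/N$.

The moment bounds in (c) follow from hypercontractivity and \eqref{eq:grad}. For $L$, apply them to the vector of gradients of its columns. Both $|A(u)|^{2/3}$ and $\|P_uA\|$ are at most $1$. As $k\ge3$, their $L^r$ norms are therefore at most $Cr/d$ for every $r\ge2$, which gives the exponential moments. For (d), note that $|\nabla B(u)|$ is $C\|B\|_\infty$-Lipschitz and has mean at most $Cd^{-(k-1)/2}\|B\|$.
\end{proof}

The next lemma is our counterpart of the concentration of quadratic forms in \cite{XHMLP}. It gains a factor $d^{-1/2}$ over Cauchy--Schwarz.

\begin{lemma}\label{lem:quad}
For $A,B\in\HH$, we have $\|\langle A,P_uB\rangle-\E\langle A,P_uB\rangle\|_{L^4}\le Cd^{-k/2}\|A\|\,\|B\|_\infty$.
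\end{lemma}

\begin{proof}
By hypercontractivity it suffices to bound the variance. The term $A(u)B(u)$ in \eqref{eq:grad} is covered by Lemma~\ref{lem:feat}(c). The other $k$ terms are alike, so consider $f(u)=\langle\nabla_1A(u),\nabla_1B(u)\rangle$.

Let $g$ be standard Gaussian, with independent factors in the product model and equal factors in the symmetric model, and obtain $u$ by normalizing it. Then $f(g)=\rho f(u)$, where $\rho$ is independent of $u$ and $\E\rho^2\ge d^{2k-2}$. Conditioning on $\rho$ gives
\[
\mathrm{Var}\,f(u)\le d^{2-2k}\,\mathrm{Var}\,f(g).
\]
The coordinates of $\nabla_1A(g)$ and $\nabla_1B(g)$ lie in the Wiener chaos of order $k-1$, by multilinearity or by tracelessness. The product formula \cite[Sec.~2.7]{NP} writes $f(g)-\E f(g)$ as a sum of boundedly many multiple integrals, with bounded coefficients. Their kernels are symmetrized contractions of $A$ with $B$ along $j$ indices, where $1\le j\le k-1$. Each kernel has norm at most $\|A\|$ times the operator norm of a $d^j\times d^{k-j}$ flattening of $B$.

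A unit tensor of order $j$ is the sum of its $d^{j-1}$ fibers. These are rank-one tensors whose norms add up to at most $d^{(j-1)/2}$. Each flattening therefore has operator norm at most $d^{(k-2)/2}\|B\|_\infty$. Thus $\mathrm{Var}\,f(u)\le Cd^{-k}\|A\|^2\|B\|_\infty^2$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_m$ be adapted, and put $\tilde X_j=X_j-\E_{j-1}X_j$. If $\E_{j-1}\tilde X_j^4\le\sigma^4$ and $\E_{j-1}e^{2\beta|X_j|}\le2$ for all $j$, then
\[
\PP\Big(\max_{j\le m}\Big|\sum_{i\le j}\tilde X_i\Big|\ge t\Big)\le2\exp(-\beta t+m\beta^2\sigma^2).
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\E_{j-1}e^{2\beta|\tilde X_j|}\le4$. From $e^y\le1+y+\frac12y^2e^{|y|}$ and Cauchy--Schwarz, $\E_{j-1}e^{\pm\beta\tilde X_j}\le1+\beta^2\sigma^2$. Apply the maximal inequality for nonnegative supermartingales.
\end{proof}

\begin{lemma}\label{lem:path}
For $x\in\X_i$ there are $t\in[0,\pi/2]$ and a smooth curve $x(\tau)$ in $\X$ with $x(0)=u_i$, $x(t)^\otimes=\pm x^\otimes$ and
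\[
\cos^k\tau\le\kappa_i(x(\tau))\le\cos\tau\qquad(0\le\tau\le\pi/2).
\]
The $r$-th derivative of $x(\tau)^\otimes$ is a sum of $k^r$ rank-one tensors of norm at most $1$. In particular, $1-\kappa(x)\asymp t^2$, and every tensor $B\perp\T_{u_i}$ satisfies
\begin{equation}\label{eq:taylor}
|B(x)|\le C\|B\|_\infty(1-\kappa(x)).
\end{equation}
\end{lemma}

\begin{proof}
Change signs so that each factor of $x$ makes an angle at most $\pi/2$ with the corresponding factor of $u_i$. Let $t$ be the largest of these angles. Move each factor along a great circle at constant speed, arriving at time $t$. The largest speed is $1$. (If $t=0$, use any unit-speed great circles.) The first claims are now immediate, and Taylor's formula gives \eqref{eq:taylor}.
\end{proof}

\section{Proof of Theorem \ref{thm:angles}}\label{sec:angles}
Let $mn\le\alpha N$ with $\alpha\le1/2$, so that all $\theta_i\in[1/2,1]$. Put $H_i=Q_{i-1}P_iQ_{i-1}$. By Lemma~\ref{lem:feat}(b),
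\[
Z_j=\sum_{i\le j}\frac{H_i-(n/N)Q_{i-1}}{\theta_{i-1}\theta_i}
\]
is a martingale. We first show that, for fixed $j$ and fixed $u\in\X$, w.o.p.
\begin{equation}\label{eq:Z}
\|P_uZ_jP_u\|_\op\le C\sqrt{\alpha/d}+Cd^{-3/5}.
\end{equation}
It suffices to bound $|\langle A,Z_jA\rangle|$ for $A$ in a $1/4$-net, of size at most $9^n$, of the unit sphere of the range of $P_u$. Put
\[
X_i=\langle A,H_iA\rangle=\|P_iQ_{i-1}A\|^2\le1,\qquad h=d^{-8/5}.
\]
As is usual for sample covariance matrices (see, e.g., \cite{ALPT}), we separate small and large values.

\paragraph{Small values.} By Lemma~\ref{lem:feat}(c), $\sum_i\E_{i-1}X_i^2\le Cmd^{2-2k}\le C\alpha d^{-2}$. Freedman's inequality \cite{Freedman} says that a martingale with increments bounded by $b$ and predictable variance at most $v$ exceeds $C(\sqrt{vy}+by)$ in absolute value with probability at most $2e^{-y}$. Take $y=4n$. Then w.o.p., for every $A$ in the net, the centered variables $X_i\one_{X_i\le h}$ contribute at most $C\sqrt{\alpha/d}+Cd^{-3/5}$.

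\paragraph{Large values.} By Lemma~\ref{lem:feat}(c), $\PP_{i-1}(X_i>h)\le2e^{-cd^{1/5}}$. So the conditional means of $X_i\one_{X_i>h}$ sum to at most $1/d$. The set $I_A=\{i\le j:X_i>h\}$ has at least $r$ elements with probability at most $(2me^{-cd^{1/5}})^r$. Hence w.o.p.\ $|I_A|\le Cd^{4/5}$ for every $A$ in the net.

Let $B_i=P_uQ_{i-1}P_i$. For $i<i'$ we have $B_i^*=P_i(Q_{i-1}P_u)$ and $B_{i'}^*B_i=P_{i'}(Q_{i'-1}B_i)$. In each product, the operator in parentheses is independent of the projection to its left. The Hilbert--Schmidt form of Lemma~\ref{lem:feat}(c) therefore gives, w.o.p.\ for all $i<i'\le j$,
\[
\|B_i\|_\HS\le d^{-19/20}\sqrt n\le Cd^{-9/20},\qquad
\|B_{i'}^*B_i\|_\HS\le d^{-19/20}\|B_i\|_\HS\le Cd^{-7/5}.
\]
Bounding a block matrix by its row sums, we obtain
\[
\sum_{i\in I_A}X_i\le\Big\|\sum_{i\in I_A}B_iB_i^*\Big\|_\op=\big\|(B_{i'}^*B_i)_{i',i\in I_A}\big\|_\op\le Cd^{-9/10}+Cd^{4/5-7/5}.
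\]
This proves \eqref{eq:Z}.

\paragraph{Induction.} Since $u_{j+1}$ is independent of $Z_j$, w.o.p.\ \eqref{eq:Z} holds with $u=u_{j+1}$ for every $j<m$. We work on this event. The theorem's estimate is trivial at time $1$. Suppose it holds at times $1,\dots,j$.

For $i\le j$, the operator $M_i=P_iQ_{i-1}P_i$ is then invertible on the range of $P_i$, and
\[
\Delta_i:=Q_{i-1}-Q_i=Q_{i-1}P_iM_i^{-1}P_iQ_{i-1}.
\]
On that range, the eigenvalues of $M_i/\theta_{i-1}$ are within $2d^{-1/2}$ of $1$. So $R_i=\Delta_i-H_i/\theta_{i-1}$ satisfies $\pm R_i\preceq2d^{-1/2}\Delta_i$. Summing the differences $Q_i/\theta_i-Q_{i-1}/\theta_{i-1}$ gives
\[
Q_j/\theta_j-I=-Z_j-\sum_{i\le j}R_i/\theta_i,\qquad \pm\sum_{i\le j}R_i/\theta_i\preceq4d^{-1/2}(I-Q_j).
\]
Let $\delta=\|P_{j+1}(Q_j-\theta_jI)P_{j+1}\|_\op$. Then $\|P_{j+1}(I-Q_j)P_{j+1}\|_\op\le\alpha+\delta$, and so
\[
\delta\le C\sqrt{\alpha/d}+Cd^{-3/5}+4d^{-1/2}(\alpha+\delta).
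\]
For small $\alpha$ and large $d$, this implies $\delta\le d^{-1/2}$.\qed

\section{Proof of Theorem \ref{thm:cert}}\label{sec:cert}
We choose $\eps>0$ small in terms of $k$, then $\alpha\le\alpha_1$ small in terms of $\eps$, and finally $d$ large. Assume $mn\le\alpha N$. The constants $C,c$ below do not depend on $\eps$ or $\alpha$.

\subsection{The Construction}
Set $F_0=0$ and $M_j=P_jQ_{j-1}P_j$. Given $F_{j-1}$, define the events
\begin{align*}
\mathcal B_j&=\{\|M_j-\theta_{j-1}P_j\|_\op\le d^{-1/2},\ \ \|P_jF_{j-1}\|\le\alpha^{1/3}\},\\
\mathcal A_j&=\{\|F_{j-1}\|_\infty\le3,\ \ \PP_{j-1}(\mathcal B_j^c)\le d^{-2k}\},\qquad \G_j=\mathcal A_j\cap\mathcal B_j .
\end{align*}
The event $\mathcal A_j$ is determined by $u_1,\dots,u_{j-1}$. On $\G_j$, invert $M_j$ on the range of $P_j$ and put
\[
y_j=s_jK_j-P_jF_{j-1},\qquad \xi_j=Q_{j-1}M_j^{-1}y_j .
\]
Outside $\G_j$, put $\xi_j=0$. Finally, let
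\[
\bar\xi_j=\E_{j-1}\xi_j,\qquad F_j=F_{j-1}+\xi_j-Q_j\bar\xi_j .
\]
We have $P_iF_j=P_iF_{j-1}$ for $i<j$, and $P_jF_j=s_jK_j$ on $\G_j$. So if all the $\G_j$ occur, then $F_m$ satisfies \eqref{eq:jet} for every $j$.

Since $\bar\xi_i$ lies in the range of $Q_{i-1}$,
\begin{equation}\label{eq:split}
F_j=S_j+\sum_{i\le j}(Q_{i-1}-Q_i)\bar\xi_i,\qquad S_j=\sum_{i\le j}(\xi_i-\bar\xi_i).
\end{equation}

\subsection{The Drift and the Frobenius Norm}
On $\G_j$ we have $\|M_j^{-1}y_j\|\le C$. Hence, always,
\begin{equation}\label{eq:crude}
|\langle\xi_j,A\rangle|\le C\|P_jQ_{j-1}A\|\qquad(A\in\HH).
\end{equation}
It follows that $\|\xi_j\|\le C$ and, by Lemma~\ref{lem:feat}(b), that $\|\bar\xi_j\|^2\le Cn/N$. The projections $Q_{i-1}-Q_i$ are mutually orthogonal, so
\begin{equation}\label{eq:drift}
\Big\|\sum_{i\le j}(Q_{i-1}-Q_i)\bar\xi_i\Big\|\le C\sqrt{mn/N}\le C\sqrt\alpha .
\end{equation}

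Next we bound $S_j$. For a large constant $C_1$, let $A_j=S_{j-1}/(C_1\sqrt m)$ if this has norm at most $1$, and let $A_j=0$ otherwise. By \eqref{eq:crude} and Lemma~\ref{lem:feat}(c), Lemma~\ref{lem:mart} applies to $X_j=\langle\xi_j,A_j\rangle$ with $\sigma=Cd^{-(k-1)/2}$ and $\beta=cd/\sqrt m$. Here $m\beta^2\sigma^2\le C$, so w.o.p.\ all partial sums of the $\tilde X_j$ are at most $\sqrt m$. On this event, at a first time $j$ with $\|S_j\|>C_1\sqrt m$ we would have
\[
C_1^2m<\|S_j\|^2=\sum_{i\le j}\|\xi_i-\bar\xi_i\|^2+2C_1\sqrt m\sum_{i\le j}\tilde X_i\le Cm+2C_1m .
\]
This is false for large $C_1$. Therefore w.o.p.
\begin{equation}\label{eq:frob}
\max_j\|F_j\|\le C\sqrt m .
\end{equation}

\subsection{Estimates at a Fixed Point}
Let $\zeta_j=\xi_j-\one_{\G_j}s_jK_j$, and put $p=2\exp(-c\alpha^{-1/6}\eps d+Cd)$. We claim that, for each fixed $x\in\X$,
\begin{align}
\PP\Big(\max_j\Big|\sum_{i\le j}(\zeta_i-\E_{i-1}\zeta_i)(x)\Big|>\eps\Big)&\le p,\label{eq:corr}\\
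\PP\Big(\max_j\Big|\sum_{i\le j}s_iK_i(x)\one_{|K_i(x)|\le\sqrt\alpha}\Big|>2\eps\Big)&\le p.\label{eq:back}
\end{align}
Both follow from Lemma~\ref{lem:mart} with $\sigma=Cd^{-k/2}$ and $\beta=c\alpha^{-1/6}d$, for which $m\beta^2\sigma^2\le Cd$. We now check its hypotheses.

\paragraph{The correction.} Put $A=\Pi x^\otimes$, $Q=Q_{j-1}$, $\theta=\theta_{j-1}$ and $A'=(Q/\theta-I)A$. Both $A$ and $A'$ have norm at most $1$. Condition on $u_1,\dots,u_{j-1}$. We may assume that $\mathcal A_j$ holds, since otherwise $\zeta_j=0$. Then $X:=\zeta_j(x)=\one_{\mathcal B_j}(U_1+U_2+U_3)$, where
\[
U_1=s_j\langle K_j,A'\rangle,\qquad U_2=-\theta^{-1}\langle QA,P_jF_{j-1}\rangle,\qquad U_3=\langle P_jQA,(M_j^{-1}-\theta^{-1})y_j\rangle .
\]
By Lemma~\ref{lem:feat}(a,c), $|U_1|\le C|A'(u_j)|$ and $\|U_1\|_{L^4}\le Cd^{-k/2}$. Let $b=\E_{j-1}U_2$. As $\|F_{j-1}\|_\infty\le3$, Lemma~\ref{lem:feat}(a) gives $|b|\le C$, and Lemma~\ref{lem:quad} gives $\|U_2-b\|_{L^4}\le Cd^{-k/2}$. On $\mathcal B_j$ we have $|U_3|\le Cd^{-1/2}\|P_jQA\|$, so $\|\one_{\mathcal B_j}U_3\|_{L^4}\le Cd^{-k/2}$. Since $\PP_{j-1}(\mathcal B_j^c)^{1/4}\le d^{-k/2}$, we conclude that
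\[
\|X-\E_{j-1}X\|_{L^4}\le2\|X-b\|_{L^4}\le Cd^{-k/2}.
\]

For the exponential moment, note that $K_j$ lies in the range of $P_j$. On $\mathcal B_j$, therefore,
\[
\|(I-Q)K_j\|^2=\langle K_j,(P_j-M_j)K_j\rangle\le(\alpha+d^{-1/2})\|K_j\|^2\le C\alpha .
\]
Hence $|U_1|\le\|(Q/\theta-I)K_j\|\le C\sqrt\alpha$ there. Interpolating with $|U_1|\le C|A'(u_j)|$ gives $|U_1|\le C\alpha^{1/6}|A'(u_j)|^{2/3}$. On $\mathcal B_j$ we also have $|U_2|\le2\alpha^{1/3}\|P_jQA\|$. Thus
\[
|X|\le C\alpha^{1/6}\big(|A'(u_j)|^{2/3}+\|P_jQA\|\big).
\]
Lemma~\ref{lem:feat}(c) and Cauchy--Schwarz give $\E_{j-1}e^{2\beta|X|}\le2$. This proves \eqref{eq:corr}.

\paragraph{The background.} The $i$-th summand in \eqref{eq:back} is bounded in absolute value both by $|K_x(u_i)|$ and by $\alpha^{1/6}|K_x(u_i)|^{2/3}$. So Lemma~\ref{lem:feat}(c) verifies both hypotheses. Since $\E K_i(x)=0$, the mean of the summand is at most $\PP(|K_i(x)|>\sqrt\alpha)\le2e^{-c\alpha^{1/3}d}$ in absolute value. These means sum to less than $\eps$, which proves \eqref{eq:back}.

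\subsection{Uniform Control}
Let $\mathcal N\subset\X$ be a net of size at most $(3/\eps)^{kd}$ that approximates every point to within $\eps$ in each factor. For small $\alpha$ we have $|\mathcal N|p\le e^{-d}$. Hence w.o.p.\ all of the following hold.
\begin{enumerate}
\item[(i)] The events in \eqref{eq:corr} and \eqref{eq:back} occur for no $x\in\mathcal N$, and \eqref{eq:frob} holds.
\item[(ii)] For every $j$, the estimate of Theorem~\ref{thm:angles} holds, and the $\PP_{j-1}$-probability that it fails at time $j$ is at most $d^{-2k}/2$. The second statement follows from the theorem and Markov's inequality.
\item[(iii)] For every $j$, the estimate of Lemma~\ref{lem:feat}(d) holds with $u=u_j$ and $B=F_{j-1}$.
\item[(iv)] $|\langle u_i^l,u_{i'}^l\rangle|\le d^{-1/4}$ for all $l$ and all $i\ne i'$.
\end{enumerate}
We work on this event from now on.

By (iv), Gershgorin's theorem and the AM--GM inequality, every $J\subset[m]$ and $x\in\X$ satisfy
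\begin{equation}\label{eq:bessel}
\sum_{i\in J}|\kappa_i(x)|^{2/k}\le\frac1k\sum_{l\le k}\sum_{i\in J}\langle u_i^l,x^l\rangle^2\le1+|J|d^{-1/4}.
\end{equation}
Let $J(x)=\{i:|K_i(x)|>\sqrt\alpha\}$. Each of its elements contributes at least $\sqrt\alpha/2$ to the left side. Applying \eqref{eq:bessel} to a subset of size $\lceil4/\sqrt\alpha\rceil$ shows that no such subset exists. Thus $|J(x)|$ is bounded independently of $d$.

Suppose that $\G_1,\dots,\G_j$ occur. Then
\[
S_j=\sum_{i\le j}s_iK_i+\sum_{i\le j}(\zeta_i-\E_{i-1}\zeta_i)-\sum_{i\le j}s_i\E_{i-1}[\one_{\G_i}K_i].
\]
The last sum has norm at most $Cmd^{-2k}$, because $\E K_i=0$. Combine this with \eqref{eq:split}, \eqref{eq:drift} and (i), and replace $K_i$ by $\kappa_i$ for $i\in J(x)$. For small $\alpha$ and large $d$, we get
\begin{equation}\label{eq:peaks}
\Big|F_j(x)-\sum_{i\in J(x),\,i\le j}s_i\kappa_i(x)\Big|\le5\eps\qquad(x\in\mathcal N).
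\end{equation}
Since $1-2/k\ge1/3$, \eqref{eq:bessel} now gives
\begin{equation}\label{eq:far}
|F_j(x)|\le\kappa(x)^{1/3}+6\eps\qquad(x\in\mathcal N).
\end{equation}
Moving each factor of $x$ by $\eps$ changes $F_j(x)$ by at most $k\eps\|F_j\|_\infty$. Therefore $\|F_j\|_\infty\le(1+6\eps)/(1-k\eps)\le3$.

If $j<m$, then by \eqref{eq:frob} the bound in Lemma~\ref{lem:feat}(d) for $B=F_j$ is at most $C\sqrt\alpha+3d^{-1/4}\le\alpha^{1/3}$. By (ii) and (iii), the event $\mathcal B_{j+1}$ occurs, and
\[
\PP_j(\mathcal B_{j+1}^c)\le d^{-2k}/2+e^{-c\sqrt d}\le d^{-2k}.
\]
So $\G_{j+1}$ occurs. By induction from $j=0$, all the $\G_j$ occur. Thus $F=F_m$ satisfies \eqref{eq:jet} for every $j$, and $\|F\|_\infty\le3$.

\subsection{The Shape of the Peaks}
Apply \eqref{eq:bessel} to $J(x)\cup\{i\}$, and use $\sum a_r^{k/2}\le(\sum a_r)^{k/2}$ for $a_r\ge0$. If $i\notin J(x)$, then $|\kappa_i(x)|\le\eps$. So \eqref{eq:peaks} yields
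\begin{equation}\label{eq:near}
|F(x)-s_i\kappa_i(x)|\le\big(1-|\kappa_i(x)|^{2/k}\big)^{3/2}+7\eps\qquad(x\in\mathcal N,\ i\le m).
\end{equation}
The functions $F$ and $\kappa_i$ are $C$-Lipschitz. Hence \eqref{eq:far} and \eqref{eq:near} hold on all of $\X$ once their additive errors are replaced by $\eta=C\eps^{1/k}$.

Let $x\in\X_i$, and take $t$ and $x(\tau)$ from Lemma~\ref{lem:path}. Put $g(\tau)=F(x(\tau))-s_i\kappa_i(x(\tau))$. By \eqref{eq:jet}, $g(0)=g'(0)=0$. Also $|g'''|\le4k^3$, and \eqref{eq:near} gives $|g(\tau)|\le\tau^3+\eta$ on $[0,\pi/2]$. Taylor's formula at $\tau=\eta^{1/3}$ shows that $|g''(0)|\le C\eta^{1/3}$. Consequently,
\[
|F(x)|\le\cos t+C\eta^{1/3}t^2+k^3t^3\le1-t^2/4\qquad\text{if }t\le t_0:=1/(10k^3),
\]
provided $\eps$ is small. If $t>t_0$, then \eqref{eq:far} gives $|F(x)|\le(\cos t_0)^{1/3}+\eta\le1-c$, again for small $\eps$. Since $1-\kappa(x)\asymp t^2$, this proves \eqref{eq:cert}.\qed

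\section{Proof of Theorem \ref{thm:rec} and Corollary \ref{cor:mom}}
\paragraph{Part (a).} Let $\hat T=\int x^\otimes d\mu$ and $V=\int(1-\kappa)\,d|\mu|$. With $F$ from Theorem~\ref{thm:cert},
\[
\sum_i|\lambda_i|=\langle F,T\rangle\le\int F\,d\mu+C\sqrt m\,\|\hat T-T\|\le|\mu|(\X)-cV+C\sqrt m\,\|\hat T-T\| .
\]
This proves the first bound in \eqref{eq:stable}, and also $\|T\|_*=\sum_i|\lambda_i|$.

By \eqref{eq:taylor}, for $x\in\X_i$ the tensor $x^\otimes$ is within $C(1-\kappa(x))$ of $\T_{u_i}$. We can therefore write
\[
\int_{\X_i}x^\otimes d\mu-\lambda_iu_i^\otimes=W_i+E_i,\qquad W_i\in\T_{u_i},\qquad\sum_i\|E_i\|\le CV .
\]
Let $Q_{-i}$ be the projection onto $\bigcap_{j\ne i}\ker P_j$. Apply Theorem~\ref{thm:angles} once for each $i$, with $u_i$ placed last. Together with Lemma~\ref{lem:feat}(a), it shows that w.o.p.\ $\|Q_{-i}\Pi W\|\ge c\|W\|$ for all $i$ and all $W\in\T_{u_i}$. Hence
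\[
c\|W_i\|\le\Big\|Q_{-i}\Pi\sum_jW_j\Big\|\le\|\hat T-T\|+CV ,
\]
which gives the second bound.

A minimizer in \eqref{eq:nuc} has $\mathrm{Err}=0$. It is therefore concentrated on points with $x^\otimes=\pm u_i^\otimes$, and its $i$-th cell contributes $\lambda_iu_i^\otimes$. No cancellation occurs within a cell, because the total weight is $\sum_i|\lambda_i|$. This proves uniqueness. Corollary~\ref{cor:mom} is the symmetric case with all $s_i=1$ and $|\mu|(\X)=\sum_i\lambda_i=1$.

\paragraph{Part (b).} The map $(\lambda_i,u_i)_{i\le m}\mapsto(T,\sum_is_i\lambda_i)$ is real analytic. It sends a connected manifold of dimension $mn$ to a space of dimension $D+1<mn$. Off a closed null set its rank is constant, so its fibers there have positive dimension. Almost surely the tensors $\pm u_i^\otimes$ are distinct. Nearby points of the fiber then give different decompositions of $T$ with the same total weight.\qed

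\section{Proof of Theorem \ref{thm:comp}}\label{sec:comp}
We move the certificate onto $\Omega$ by the golfing scheme of Gross \cite{Gross}, in the form used by Recht \cite{Recht}. Write $\ell=\log d$, let $e_\omega$ be the coordinate tensors, and let $\|W\|_{\max}$ be the largest absolute entry of $W$. Since $\pi\le1$, the hypothesis forces $m\le c_kd^{k-1}$. Take $F$ from Theorem~\ref{thm:cert} with all $s_i=1$. Let $P=I-Q_m$ be the projection onto $\T=\sum_i\T_{u_i}$.

\paragraph{Incoherence.} Rotate the components and $F$ by an independent Haar element of $O(d)^k$. This preserves the law of the components and the property \eqref{eq:cert}. Conditionally on a tensor $A$, each entry of its rotation has the law of $A(u)$. Apply hypercontractivity with $r=C\ell$ to $F$, and to the vector formed by an orthonormal basis of $\T$. A union bound shows that, with probability $1-o(1)$,
\[
\|F\|_{\max}\le w:=C\ell^{k/2}\sqrt{m/N},\qquad\max_\omega\|Pe_\omega\|^2\le\nu:=C\ell^kmd/N .
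\]
We condition on such a configuration.

Let $L=\lceil2k\ell\rceil$ and $q=\pi/(L+1)$. We may assume that $\Omega$ contains independent sets $\Omega_0,\dots,\Omega_L$, each sampled at rate $q$. For large $C_k$, we have $q\ge\ell^{k+4}(\nu+w+dw^2)$. Let $R_j$ be entrywise multiplication by $q^{-1}\one_{\Omega_j}$.

\paragraph{Sampling estimates.} The operator $PR_jP$ has mean $P$, and is a sum of independent positive operators of norm at most $\nu/q$. The matrix Chernoff inequality \cite{Tropp} gives $\E\|PR_jP\|_\op\le C$, and shows that $PR_jP\succeq P/2$ with probability at least $1-Ne^{-q/(8\nu)}$.

Fix a tensor $W$ with $\|W\|_{\max}\le1$. Each entry of $P(R_j-I)W$ is a sum of independent centered terms bounded by $\nu/q$, with total variance at most $\nu/q$. By Bernstein's inequality,
\begin{equation}\label{eq:half}
\|P(R_j-I)W\|_{\max}\le1/2\quad\text{with probability at least }1-1/d .
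\end{equation}
We also claim that
\begin{equation}\label{eq:inj}
\E\|P(R_j-I)W\|_\infty\le C\sqrt{d/q},\qquad \E\|(R_j-I)W\|_\infty\le C\ell^{k/2+1}\big(\sqrt{d/q}+1/q\big).
\end{equation}
By Gaussian symmetrization, we may replace $(R_j-I)W$ by $G=q^{-1}\sum_{\omega\in\Omega_j}g_\omega W_\omega e_\omega$, where the $g_\omega$ are independent standard Gaussians. Given $\Omega_j$, the covariance of $PG$ is at most $q^{-1}PR_jP$. A net of $\X$ of size $e^{Cd}$ then gives the first bound.

For the second bound we discretize as in \cite{NDT,YZ}. Call a unit vector \emph{flat} if its nonzero entries have equal modulus. By Abel summation over the sorted coordinates, every unit vector is a combination of flat vectors with total weight at most $C\sqrt\ell$. So $\|G\|_\infty\le C\ell^{k/2}\max|G(x)|$, where the maximum is over tuples of flat vectors.

Let $b$ be the largest number of points of $\Omega_j$ on an axis-parallel line. Chernoff's bound gives $\E b\le C(dq+\ell)$. There are at most $(2d+1)^{kr}$ flat tuples whose largest support has size $r$. For each of them, $G(x)$ has conditional variance at most $b/(q^2r)$. By a union bound, the maximum has conditional mean at most $C\sqrt{b\ell}/q$. This proves \eqref{eq:inj}.

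\paragraph{The sampled certificate.} Put $W_0=F$ and $W_{j+1}=P(I-R_j)W_j$. Inverting $PR_LP$ on $\T$, define
\[
\tilde F=\sum_{j<L}R_jW_j+R_L(PR_LP)^{-1}W_L .
\]
This tensor is supported on $\Omega$, and telescoping gives $P\tilde F=PF$. Moreover,
\[
\tilde F-F=\sum_{j<L}(R_j-I)W_j+\sum_{1\le j<L}W_j+R_L(PR_LP)^{-1}W_L .
\]
Since $W_j$ is independent of $R_j$, \eqref{eq:half} gives $\|W_j\|_{\max}\le2^{-j}w$ for all $j$, with probability $1-o(1)$. The last term then has norm at most $2q^{-1}d^{k/2}2^{-L}w=o(1)$. For the two sums, apply \eqref{eq:inj} conditionally at each step, on the event $\|W_j\|_{\max}\le2^{-j}w$. The resulting expectations add up to at most
\[
C\ell^{k/2+1}w\big(\sqrt{d/q}+1/q\big)\le C/\ell .
\]
Thus $\|\tilde F-F\|_\infty\to0$ in probability. Since $\tilde F-F\perp\T$, \eqref{eq:taylor} shows that, with probability $1-o(1)$, $\tilde F$ satisfies \eqref{eq:cert} with $c/2$ in place of $c$.

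Now suppose that $\hat T=\int x^\otimes d\mu$ agrees with $T$ on $\Omega$ and that $|\mu|(\X)\le\sum_i\lambda_i$. Then
\[
\sum_i\lambda_i=\langle\tilde F,T\rangle=\langle\tilde F,\hat T\rangle\le|\mu|(\X)-\frac c2\int(1-\kappa)\,d|\mu| .
\]
So $\mu$ is concentrated on $\{\kappa=1\}$, and $\hat T-T\in\T$. This difference vanishes on $\Omega_L$, and $PR_LP\succeq P/2$. Hence $\hat T=T$.\qed

\end{document}
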